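# Self-Paced Matrix Factorization with Few Easy Entries under Symmetric Unimodal Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-paced matrix factorization gives large weights to entries that look easy. Its motivation is that the error should then depend on the noise of the easy entries and not on that of the others. We determine how far this can be achieved for an $n\times n$ matrix whose rank and coherence are $n^{o(1)}$. The entries carry independent symmetric unimodal noise, with unknown laws that may differ arbitrarily from entry to entry. Each entry is observed with probability at most $p$, and with probability at least $\alpha p$ it is observed with noise of variance at most $\sigma^2$. When $\alpha\ge (np)^{-3/4}n^{o(1)}$, a polynomial-time self-paced algorithm attains entrywise error $\sigma\alpha^{-2/3}(np)^{-1/2}n^{o(1)}$, plus a term that is superpolynomially small relative to a known bound on the entries. It knows neither $\alpha$ nor $\sigma$. For a fully observed matrix, $n^{1/4+o(1)}$ easy entries per row therefore suffice, where earlier guarantees need $n^{1/2}$. The rate is minimax optimal up to the factor $n^{o(1)}$. For growing rank, a low-degree lower bound gives evidence that no efficient algorithm improves the exponent $3/4$.

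## Introduction

Matrix factorization (MF) estimates a matrix $M$ of small rank $r$ from noisy and incomplete observations $y_{ij}$. In structure from motion, background subtraction and collaborative filtering, the observations differ greatly in quality. Some are almost exact, others are useless, and the learner is not told which are which.

Zhao et al. (2015) addressed this with *self-paced matrix factorization* (SPMF), which learns weights together with the factors:

$$\min_{U,V,\;w\in[0,1]^{\Omega}}\ \sum_{(i,j)\in\Omega}\Big\{w_{ij}\,\ell\big(y_{ij},[UV^T]_{ij}\big)+f(w_{ij},k)\Big\}+\text{penalty}(U,V).\tag{1}$$

Here $\Omega$ is the observed set, $\ell$ is a loss and $k$ is the pace parameter. The regularizer $f$ makes the weight decrease with the loss. They proved an error bound for fixed weights, and observed that it improves if the weights favor the entries with the least noise. As they point out, the noise is unknown, so this explains the method without giving a guarantee. They also found experimentally that soft weights work better than binary ones.

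The question behind their argument is how few easy entries a learner can exploit when it must find them itself. Suppose that all entries are observed and that a fraction $\alpha$ of them have noise level $\sigma$. With the Huber loss, the known root mean square error (RMSE) is of order $(\sigma+\max|m_{ij}|)\,\alpha^{-1}\sqrt{r/n}$, which is informative only for $\alpha\gtrsim\sqrt{r/n}$ (d'Orsi et al. 2021).

We answer the question up to factors $n^{o(1)}$, for independent symmetric unimodal noise and square matrices of rank and coherence $n^{o(1)}$. For full observation the results are as follows.

- A self-paced algorithm attains error $\sigma\alpha^{-2/3}n^{-1/2+o(1)}$ in every entry, down to $\alpha=n^{-3/4+o(1)}$. The noise levels of the hard entries may form any pattern. There is no condition on the singular values, and the size of $M$ enters only through a logarithm.
- No estimator improves this rate. Below $\alpha=n^{-3/4-o(1)}$, functions of degree at most $r/8$ cannot even detect a random matrix of rank $r$.
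- The weights that achieve this are soft. Their pull on the fit decays as the inverse square root of the residual, which is the power that Zhao et al. use with the absolute loss.

Our algorithm is a variant of SPMF, and we make no claim about their original iteration.

## Related Work

### Matrix Factorization

Convex programs recover an incoherent matrix from randomly placed outliers (Candès et al. 2011). The result of d'Orsi et al. (2021) quoted above is the closest one for matrices. It allows all symmetric noise laws and needs no incoherence, and in that generality the condition $\alpha\gtrsim\sqrt{r/n}$ is necessary. We pass this barrier because our noise is unimodal and our easy entries form a low-variance mixture component. Spectral methods for heteroskedastic noise (Zhang, Cai, and Wu 2022) have bounds that grow with the large variances.

Cheng and Ge (2018) and Kelner et al. (2024) reweight a nonuniform observation pattern so that it resembles a uniform one. We borrow this idea. In our problem the pattern to be corrected is hidden, since it is the curvature of the expected loss. Estimating most rows first and repairing the others afterwards follows Kelner et al. (2023).

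### Self-Paced Learning

Self-paced learning was introduced by Kumar, Packer, and Koller (2010). Meng, Zhao, and Jiang (2017) showed that it descends a latent nonconvex robust loss. Tightening such a loss gradually is known as graduated non-convexity (Blake and Zisserman 1987).

### Estimation with Unknown Variances

Liang and Yuan (2020) introduced the subset-of-signals model, in which an unknown subset of $N$ Gaussian samples has small variance. Compton and Valiant (2024) found the optimal rate for a common mean, which changes at $N^{1/4}$ good samples. Compton and Schramm (2026) treat $d$-dimensional regression in polynomial time from about $d^{3/4}N^{1/4}$ good samples, and identify this as a computational threshold.

The exponents $2/3$ and $3/4$ thus come from these works. Our contribution is to attain them for MF. Here the design is itself unknown, and the variances can be aligned with the factors. For instance, a small block of accurate entries can dominate the fit of its own rows and columns while saying nothing about how they connect to the rest.

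## Self-Paced Matrix Factorization

### Model Formulation

Let $M\in\mathbb R^{n\times n}$ have rank at most $r$. We assume that it is $\mu$-incoherent: each standard basis vector has squared projection at most $\nu/n$ on its row space and on its column space, where $\nu=\mu r\in[r,n]$. We observe

$$y_{ij}=m_{ij}+s_{ij}u_{ij},\qquad u_{ij}\sim\mathrm{Unif}[-1,1],\qquad s_{ij}\in[0,\infty],\qquad \Pr(s_{ij}<\infty)\le p,\tag{2}$$

where all $s_{ij}$ and $u_{ij}$ are independent and $s_{ij}=\infty$ means that the entry is missing. The laws of the $s_{ij}$ are unknown. They may vary with $(i,j)$ and depend on $M$. By Khinchine's theorem, (2) describes exactly the symmetric unimodal noise laws. These include Laplace, Cauchy and centered uniform noise, and all mixtures of centered Gaussians.

We use the squared loss and the regularizer $f(w,k)=(w+3w^{-1/3})/k$. It is convex, and minimizing $w\ell+f(w,k)$ gives

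$$w^*(k,\ell)=(1+k\ell)^{-3/4}.$$

Hence $f$ is a self-paced regularizer in the sense of Zhao et al. Put

$$w(x)=(1+x^2)^{-3/4},\qquad \psi(x)=x\,w(x),\qquad w(\infty)=0,$$

and let $\psi$ and $\psi'$ vanish on missing entries. The function $\psi$ is the pull of a scaled residual on the fit. The following quantity measures how easy the data are.

**Definition 1 (Easiness).** The easiness at scale $\delta>0$ is $a(\delta)=\min_{i,j}\mathbb E\,w(s_{ij}/\delta)$. It is nondecreasing in $\delta$ and at most $p$.

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry, $\odot$ for the entrywise product and $J$ for the all-ones matrix. The letters $C,c$ denote positive absolute constants whose values may change.

### Self-Paced Learning Process

Each stage of Algorithm 1 halves the entrywise error. A *balanced gradient* is the negative gradient of the weighted loss in (1), computed on a fresh batch of entries and multiplied entrywise by a second set of weights. These weights make the curvature of the expected loss look uniform. In contrast with the original SPMF, the parameter $k$ increases, so an entry must fit more and more closely to count as easy. The parameters $\kappa$ and $L$ are fixed in the supplementary material.

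> **Algorithm 1** Self-paced matrix factorization with balanced weights
>
> **Input:** data, $r$, $\mu$, $p$, a bound $R\ge\|M\|_\infty$, a number of stages $T$.
>
> 1. Draw disjoint random batches of positions, and set $X\leftarrow0$.
> 2. **for** $t=0,\dots,T-1$ **do**
> 3. &emsp;Set $\eta\leftarrow2^{-t}R$ and $k\leftarrow(\kappa/\eta)^2$. Use the weights $w^*(k,(y_{ij}-x_{ij})^2)$.
> 4. &emsp;Compute a balanced gradient (Lemma 3), and obtain $Z_0$ from its truncated SVD.
> 5. &emsp;For $l=1,\dots,L+1$, obtain $Z_l$ by refitting all rows ($l$ odd) or all columns ($l$ even) to a new balanced gradient (Lemma 4).
> 6. &emsp;Merge $X+\eta Z_L$ and $X+\eta Z_{L+1}$ into a matrix $X'$ of rank at most $r$ (Lemma 5).
> 7. &emsp;If $\|X'-X\|_\infty\le 3\eta/2$, set $X\leftarrow X'$.
> 8. **end for**
>
> **Output:** $\hat M=X$.

We count arithmetic operations, and treat SVDs, matrix exponentials and Euclidean projections on explicit convex sets as polynomial-time primitives.

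### Theoretical Explanation

Let

$$\Lambda=\exp\Big(C_0\sqrt{\log n\,\log(2\mu r)}\Big),$$

where $C_0$ is a large absolute constant. Thus $\Lambda=n^{o(1)}$ whenever $\mu r=n^{o(1)}$.

**Theorem 1.** *Under model (2), let $\delta>0$ satisfy*

$$n\,a(\delta)\ \ge\ (T\Lambda)^{3/4}(np)^{1/4}.\tag{3}$$

*Algorithm 1 runs in polynomial time and returns a matrix of rank at most $r$. With probability at least $1-n^{-10}$,*

$$\|\hat M-M\|_\infty\le\max\{\delta,\ 2^{-T}R\}.$$

The algorithm is not given $\delta$, so it adapts to every scale at which (3) holds. Taking $T=\lceil\log^2n\rceil$ makes $2^{-T}$ smaller than every inverse power of $n$.

**Corollary 1.** *In model (2), suppose that the law of each entry has a mixture component of weight at least $\alpha p$ on which the entry is observed with symmetric unimodal noise of variance at most $\sigma^2$. If $\alpha^{4/3}np\ge2T\Lambda$, then with probability at least $1-n^{-10}$,*

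$$\|\hat M-M\|_\infty\le\max\Big\{\frac{\sigma}{\alpha^{2/3}}\sqrt{\frac{6T\Lambda}{np}},\ 2^{-T}R\Big\}.$$

*Proof.* On the easy component $\mathbb Es_{ij}^2\le3\sigma^2$. Jensen's inequality gives $a(\delta)\ge\alpha p(1+3\sigma^2/\delta^2)^{-3/4}$. Put $N=\alpha^{4/3}np/(T\Lambda)\ge2$ and $\delta=\sigma\sqrt{6/N}$. Then $1+3\sigma^2/\delta^2\le N$, which gives (3). If $\sigma=0$, every $\delta>0$ satisfies (3). ∎

An oracle that knew the easy entries would have error of order $\sigma/\sqrt{\alpha np}$. The extra factor $\alpha^{-1/6}$ cannot be avoided, even when the noise law is known.

**Theorem 2.** *Let entries be observed independently with probability $p$, with noise law $\alpha\mathcal N(0,\sigma^2)+(1-\alpha)\mathcal N(0,\sigma^2\alpha^{-4/3})$. For every estimator there is a $1$-incoherent matrix of rank one on which, with probability at least $1/7$, the RMSE is at least $\sigma\alpha^{-2/3}/(14\sqrt{np})$.*

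We next examine the condition on $\alpha$. For even $r\le n$, draw independent uniform angles $\theta_i^t,\varphi_j^t$ and set

$$m_{ij}=\frac2r\sum_{t=1}^{r/2}\cos(\theta_i^t-\varphi_j^t).$$

This matrix has rank at most $r$ and entries in $[-1,1]$. By the matrix Chernoff bound (Tropp 2012), it is $2$-incoherent with high probability if $n\ge Cr\log n$.

Under $\mathbb P$, each entry is observed with probability $p$. An observed entry is exact with probability $\alpha\le1/2$, and otherwise has noise $\mathcal N(0,\alpha^{-4/3})$. Under $\mathbb Q$, the entries are independent with the same marginal law. A function has *coordinate degree* at most $D$ if it is a sum of $\mathbb Q$-square-integrable functions that each depend on at most $D$ entries (Hopkins 2018; Kunisky 2024). All polynomials of degree $D$ are included.

**Theorem 3.** *If $r\,np\,\alpha^{4/3}\le c$, then every function $g$ of coordinate degree at most $r/8$ satisfies*

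$$|\mathbb E_{\mathbb P}g-\mathbb E_{\mathbb Q}g|\le C\,(r\,np\,\alpha^{4/3})^2\sqrt{\operatorname{Var}_{\mathbb Q}g}.$$

When $\alpha np\ge12r$, recovering $M$ to accuracy $n^{-4}$ by a matrix of rank at most $r$ distinguishes $\mathbb P$ from $\mathbb Q$, as we check after the proof. For $\log^2n\le r\le n^{o(1)}$, Theorems 1 and 3 therefore meet at $\alpha=(np)^{-3/4}n^{\pm o(1)}$. Like every low-degree bound, Theorem 3 is evidence of hardness and not a proof of it.

Finally, a scalar calculation shows why the weights should be soft. For $\xi\sim\alpha\mathcal N(0,1)+(1-\alpha)\mathcal N(0,\sigma_1^2)$ and a pull $\phi$, consider the worst-case asymptotic variance for estimating a location:

$$V(\phi)=\sup_{\sigma_1\ge1}\frac{\mathbb E\,\phi(\xi)^2}{\big(\partial_d\,\mathbb E\,\phi(\xi+d)|_{d=0}\big)^2}.$$

**Proposition 1.** *Let $\alpha\le1/2$.*

- *A nonzero odd nondecreasing $\phi$ of polynomial growth (a convex loss) has $V(\phi)\ge c\alpha^{-2}$.*
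- *Hard weights with any fixed threshold, under the squared or the absolute loss, have $V(\phi)\ge c\alpha^{-5/3}$.*
- *Our soft weights have $V(\psi)\le C\alpha^{-4/3}\log(1/\alpha)$.*

## Conclusion

For square matrices of rank and coherence $n^{o(1)}$ under independent symmetric unimodal noise, self-paced weighting attains the best possible dependence on the easy entries, up to factors $n^{o(1)}$. This holds down to $(np)^{1/4}n^{o(1)}$ easy entries per row, however the other variances are arranged. We have not determined the optimal dependence on the rank. The algorithm uses fresh batches and large constants, and has not been tested numerically. Whether the plain SPMF iteration has the same guarantee remains open.

## Supplementary Material

### Tools and Parameters

We use three known facts.

**Bernstein's inequality** (Tropp 2012). Let $X_i$ be independent centered scalars or $n\times n$ matrices of norm at most $\beta$. Let $v$ bound the norms of $\sum\mathbb EX_iX_i^T$ and $\sum\mathbb EX_i^TX_i$. Then $\|\sum X_i\|\le C(\sqrt{v\log n}+\beta\log n)$ with probability at least $1-n^{-20}$.

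**Matrix multiplicative weights** (Arora and Kale 2016). Let $Q_1,\dots,Q_I$ be symmetric matrices of size $D$ and norm at most $\omega$, where $\omega\ge1\ge\varepsilon$. They may be chosen adaptively. Let $P_t$ be $\exp(\varepsilon\omega^{-2}\sum_{t'<t}Q_{t'})$, normalized to have trace one. If $I\ge\omega^2\varepsilon^{-2}\log D$, then
$$\lambda_{\max}\Big(\frac1I\sum_tQ_t\Big)\le\frac1I\sum_t\langle P_t,Q_t\rangle+2\varepsilon.$$

**Barycentric spanners** (Awerbuch and Kleinberg 2008). For any subspace of $\mathbb R^n$ one can compute in polynomial time a basis with entries in $[-1,1]$, in which each vector $v$ of the subspace has coefficients at most $2\|v\|_\infty$ in absolute value.

Set
$$L=\Big\lceil\sqrt{\log n/\log(2\nu)}\Big\rceil,\qquad \zeta_l=\frac{(14\sqrt\nu)^{\,l-L-1}}{20\nu},\qquad \varepsilon=\frac{c\,\zeta_0^2\,n^{-1/L}}{(L+3)^2r^2},$$
$$K=\lceil C\varepsilon^{-1}\log n\rceil,\qquad\gamma=c\varepsilon^2/K^2,\qquad\kappa=c\gamma,\qquad a=(T\Lambda)^{3/4}(np)^{1/4}/n.$$

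Since $\log K=O(\sqrt{\log n\log(2\nu)})$, the choice of $C_0$ makes $\Lambda$ exceed any fixed power of $K$. Condition (3) says that $a(\delta)\ge a$. It implies $T\Lambda\le np$ and $1/n\le a\le p$.

The algorithm will use $B=TK^{O(1)}\le n$ batches. Each position independently receives the label $b$ with probability $\pi=\varepsilon/(4B)$, for each $b=1,\dots,B$. It receives the label $0$ with the remaining probability $\pi_0\ge1/2$. Batch $b$ consists of the positions with label $b$ and their data, and the batches are read in order. By a Chernoff bound, every row and column has at most $\varepsilon n$ nonzero labels, except with probability $n^{-15}$. We assume this event where needed.

### The Soft Weights

The first lemma contains the reason for the exponent $3/4$: the variance of the pull is controlled by its slope, whatever the noise law.

**Lemma 1.** *Let $\xi=su$ be as in (2), and suppose that $h=\mathbb Ew(s)\ge a$. For $|d|\le1$,*
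$$|\mathbb E\psi'(\xi+d)-h|\le C|d|h,\qquad|\mathbb E\psi(\xi+d)-dh|\le Cd^2h,$$
$$\mathbb E\psi(\xi+d)^2+\mathbb E\psi'(\xi+d)^2\le C\log(ep/a)\,(p/a)^{1/3}\,h.$$

*Proof.* We have $\psi'(x)=(1-x^2/2)(1+x^2)^{-7/4}$, so $|\psi'|\le w$. Fix a finite $s$ and put $\phi_s(d)=\mathbb E_u\psi(su+d)$. Then $\phi_s(0)=0$ and $\phi_s'(0)=w(s)$. For $s\le2$, we have $|\phi_s''|\le\sup|\psi''|\le Cw(s)$. For $s>2$,
$$|\phi_s''(d)|=\frac{|\psi'(d+s)-\psi'(d-s)|}{2s}\le Cw(s).$$
Taylor's theorem and averaging over $s$ give the first two bounds.

Both $\psi^2$ and $\psi'^2$ are at most $(1+x^2)^{-1/2}$. The average of this function over an interval of length $2s$ is largest when the interval is centered, and then equals $q(s)=\operatorname{arsinh}(s)/s$. Put $\theta=(a/p)^{1/3}$. For $s\le\theta^{-2}$,
$$q(s)\le C\log(e/\theta)(1+s^2)^{-1/2}\le C\log(e/\theta)\,w(s)/\theta.$$
For $\theta^{-2}<s<\infty$, monotonicity gives $q(s)\le C\theta^2\log(e/\theta)$. Each second moment is therefore at most $C\log(e/\theta)(h/\theta+p\theta^2)$, and $p\theta^2=a/\theta\le h/\theta$. ∎

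Until the proof of Theorem 1, fix a stage such that

$$\operatorname{rank}X\le r,\qquad\|M-X\|_\infty\le\eta,\qquad\eta/\kappa\ge\delta.\tag{4}$$

Rescale so that $\eta=1$, and put $\Delta=M-X$ and $h_{ij}=\mathbb Ew(\kappa s_{ij})\in[a,1]$. From batch $b$ the algorithm computes the curvature and gradient estimates
$$\hat h_{ij}=\frac{\mathbf 1\{\text{label}=b\}}{\pi}\,\psi'\big(\kappa(y_{ij}-x_{ij})\big),\qquad g_{ij}=\frac{\mathbf 1\{\text{label}=b\}}{\pi\kappa}\,\psi\big(\kappa(y_{ij}-x_{ij})\big).$$

We compare these with the unknown matrix $H$ given by
$$H_{ij}=h_{ij}\mathbf 1\{\text{label}=0\}/\pi_0.$$
This target is the same for all batches of the stage, although they use disjoint positions. For a matrix $A$, let $[\![A]\!]$ be its largest absolute row or column sum, divided by $n$. Recall that $\|A\|\le n[\![A]\!]$.

**Lemma 2.** *Let $\lambda\in[0,4/a]^{n\times n}$ and $\phi\in[-1,1]^{n\times n}$ be determined by the batches before $b$. Let $N$ be either $\hat h-H$ or $g-H\odot\Delta$. Conditionally on those batches, with probability at least $1-n^{-18}$,*
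$$\Big|\sum\phi_{ij}\lambda_{ij}N_{ij}\Big|\le\gamma\Big(n+\sum_{\phi_{ij}\ne0}\lambda_{ij}H_{ij}\Big),\qquad\|\lambda\odot N\|\le\gamma n\big(1+[\![\lambda\odot H]\!]\big).$$

*Proof.* On positions already used, $N$ and $H$ vanish. The other positions are conditionally independent and have fresh noise. Their labels are $b$ and $0$ with probabilities $\pi/z$ and $\pi_0/z$, where $z=1-(b-1)\pi\in[1/2,1]$.

Apply Lemma 1 with $d=\kappa\Delta_{ij}$. It gives $|\mathbb EN_{ij}|\le C\kappa h_{ij}$. It also shows that the centered variable $\lambda_{ij}(N_{ij}-\mathbb EN_{ij})$ has variance at most $\beta\lambda_{ij}h_{ij}$ and absolute value at most $\beta$, where
$$\beta=\frac{C(p/a)^{1/3}\log n}{a\pi\kappa^2}=\frac{Cn\log n}{T\Lambda\pi\kappa^2}.$$
Since $1/(T\pi\kappa^2)=K^{O(1)}$, we have $\beta\log n\le c\gamma^2n$.

Let $m$ be the sum of $\lambda_{ij}h_{ij}$ over the unused positions with $\phi_{ij}\ne0$. By Bernstein's inequality, the first sum in the lemma is at most
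$$C\kappa m+C\sqrt{\beta m\log n}+C\beta\log n\le\gamma(m+n)/4$$
in absolute value. The sum of $\lambda_{ij}H_{ij}$ over the same positions has mean at least $m$, and its terms are independent and lie in $[0,\beta]$. So Bernstein's inequality also gives $m\le2\sum_{\phi_{ij}\neq0}\lambda_{ij}H_{ij}+n$. This proves the first bound.

For the second bound, let $m$ be the largest row or column sum of $\lambda\odot h$ over unused positions. The mean of $\lambda\odot N$ has norm at most $C\kappa m$, and the matrix variance is at most $\beta m$. The same calculation applies, and $m\le2n[\![\lambda\odot H]\!]+n$. ∎

The whole run invokes Lemma 2 at most $Cn^4$ times, so we assume that every invocation succeeds.

### Balancing the Curvature

The entries of $H$ may differ by a power of $n$, and none can be estimated individually. We correct them through averages over level sets, as in multicalibration (Hébert-Johnson et al. 2018).

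Let $F$ be a matrix with $n$ rows, at most $n+1$ columns and entries in $[-1,1]$, whose first column is all ones. Define
$$\|A\|_{\mathcal T}=\frac1n\max\Big\{\|A\|,\ \max_j\Big|\sum_iA_{ij}\Big|,\ \max_{i,u,v}\Big|\sum_jA_{ij}F_{ju}F_{jv}\Big|\Big\}.$$
Note that $\|A\|_{\mathcal T}\le[\![A]\!]$.

**Lemma 3 (Balanced gradient).** *Let $F$ be determined by earlier batches. From $K^{O(1)}$ new batches one can compute a matrix $G$ such that, for some entrywise nonnegative $A$,*
$$\|A-J\|_{\mathcal T}\le C\varepsilon,\qquad\|G-A\odot\Delta\|_{\mathcal T}\le C\varepsilon.$$

*Proof.* Write $\|A\|_{\mathcal T}=\lambda_{\max}(\mathcal L(A))$, where $\mathcal L$ is linear and block diagonal of size $O(n^3)$. Its blocks are the symmetric dilation of $A/n$ and both signs of each scalar test.

For a positive semidefinite $P$ of trace one, define $W$ by $\langle W,A\rangle=\langle P,\mathcal L(A)\rangle$. Then $|\langle W,A\rangle|\le[\![A]\!]$ for all $A$. Consequently
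$$\|W\|_\infty\le1/n,\qquad\sum|W_{ij}|\le1,\qquad\sum_{\text{label}\ne0}|W_{ij}|\le\varepsilon.\tag{5}$$

*Step 1: one test.* Given $W$, we construct $\lambda\in[0,4/a]^{n\times n}$ with
$$[\![\lambda\odot H]\!]\le4K^2,\qquad|\langle W,\lambda\odot H-J\rangle|\le C\varepsilon.\tag{6}$$

Discard the positions where $|W_{ij}|<\varepsilon/n^2$. Divide the others into at most $K$ cells, on each of which $W$ has constant sign and varies by a factor of at most $1+\varepsilon$. Discard the cells with fewer than $\varepsilon n/K$ positions. We set $\lambda=0$ on discarded positions. By (5), they carry $|W|$-mass at most $2\varepsilon$.

Write $H(S)$ and $\hat h(S)$ for sums over a set $S$. Lemma 2 with constant weights $1/a$ gives
$$|\hat h(S')-H(S')|\le\gamma\big(an+H(S')\big)\tag{7}$$
for each set $S'$ chosen before the batch. For each remaining cell $S$, start from $S_0=S$. In round $u=0,1,\dots$, take a new batch, compute $e_u=\hat h(S_u)$, and apply the first of these rules that fits.

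1. If $e_u<a|S|/4$, abandon the cell and set $\lambda=0$ on it.
2. If $u\ge1$ and $e_u\ge e_{u-1}/2$, stop. Set $\lambda=|S|/e_u$ on $S_u$ and $\lambda=0$ on the rest of $S$.
3. Otherwise, form $S_{u+1}$ by deleting every row and column whose $\hat h$-sum in $S_u$ exceeds $\theta_u=Ke_un/|S|$.

If rule 1 does not apply, then (7) and $|S|\ge\varepsilon n/K$ give $|H(S_u)-e_u|\le\varepsilon e_u$. Also $\theta_u\ge an$. By (7), a deleted row or column has $H$-sum at least $\theta_u/2$ in $S_u$, and a retained one has $H$-sum at most $2\theta_u$. So at most $4|S|/(Kn)$ rows and as many columns are deleted, which removes at most $8|S|/K$ positions.

While the procedure continues, $e_u$ halves in each round and lies in $[|S|/(4n),4|S|]$. It therefore ends within $O(\log n)$ rounds, and we impose this as a cap. At most $\varepsilon|S|$ positions are removed in total.

Suppose that the procedure stops by rule 2. The row and column sums of $\lambda\odot H$ within $S$ are at most $2\theta_{u-1}|S|/e_u\le4Kn$. Summing over the cells proves the first part of (6). The total of $\lambda\odot H$ on $S$ is within $\varepsilon|S|$ of $|S|$. Hence this cell contributes at most $C\varepsilon\sum_S|W_{ij}|$ to the second part.

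Suppose that the cell is abandoned. Then (7) gives $H(S_u)\le a|S|/3$. Since $H_{ij}\ge a$ wherever the label is $0$, at least half of $S$ has nonzero labels. By (5), all abandoned cells together carry $|W|$-mass at most $4\varepsilon$. This proves (6).

*Step 2: all tests.* Run matrix multiplicative weights with $\omega=4K^2+2$, for $I=K^{O(1)}$ iterations. Given $P_t$, compute $\lambda_t$ by Step 1. Take a new batch and set $Q_t=\mathcal L(\lambda_t\odot\hat h-J)$. By Lemma 2 and (6),
$$\|Q_t-\mathcal L(\lambda_t\odot H-J)\|\le\gamma(1+4K^2)\le\varepsilon.$$
Thus $\|Q_t\|\le\omega$ and $\langle P_t,Q_t\rangle\le C\varepsilon$.

Let $\lambda$ be the average of the $\lambda_t$, and put $A=\lambda\odot H$. The regret bound gives $\|A-J\|_{\mathcal T}\le C\varepsilon$. In particular $[\![A]\!]\le2$. Take one more batch and put $G=\lambda\odot g$. Lemma 2 gives $\|G-A\odot\Delta\|_{\mathcal T}\le3\gamma$. ∎

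### From Most Rows to All Entries

A spectral estimate is accurate on most columns. A row whose weight is concentrated on the other columns may still be fitted badly. The next lemma shows that such rows are much rarer than the columns that mislead them, as in the decoding of expander codes (Sipser and Spielman 1996).

**Lemma 4.** *Let $0\le l\le L$ and $\zeta=\zeta_l$. Let $Z$ be determined by earlier batches, with rank at most $(l+2)r$ and column norms at most $2\sqrt n$. Suppose that its columns are within $\zeta\sqrt n$ of those of $\Delta$, except on an unknown set $\mathcal B$ with $|\mathcal B|\le\zeta^2n$.*

*From one balanced gradient one can compute $Z'$ of rank at most $(l+3)r$ with row norms at most $2\sqrt n$. All but $n^{-2/L}|\mathcal B|$ of its rows are within $\zeta_{l+1}\sqrt n$ of those of $\Delta$. The same holds with rows and columns exchanged.*

*Proof.* Let $\mathcal V$ be the sum of the row spaces of $Z$ and $X$. Its dimension $d$ is at most $(l+3)r$. Apply Lemma 3, with $F$ consisting of the all-ones vector and a barycentric spanner of $\mathcal V$. Write $G=A\odot\Delta+\Xi$. Define row $i$ of $Z'$ as the Euclidean projection of row $i$ of $G$ on
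$$\mathcal K=\{z\in\mathcal V:\ \|z\|_\infty\le4\sqrt\nu,\ \|z\|\le2\sqrt n\}.$$

Let $\Pi$ be the projector on the column space of $M$, and let $v$ be row $i$ of $\Pi(X+Z)-X$. Then $v\in\mathcal V$, and $v-\Delta_i$ is row $i$ of $\Pi(Z-\Delta)$. By incoherence,
$$|v_j-\Delta_{ij}|\le\sqrt\nu\,\zeta\quad(j\notin\mathcal B),\qquad|v_j-\Delta_{ij}|\le3\sqrt\nu\quad(j\in\mathcal B).$$
Put $\rho=\nu\zeta^2n$. Then $\|v-\Delta_i\|^2\le10\rho\le n$, and so $v\in\mathcal K$.

Let $e=Z'_i-v$. The projection inequality gives
$$\|e\|^2\le\langle G_i-v,e\rangle=\sum_jA_{ij}(\Delta_{ij}-v_j)e_j+\sum_j(A_{ij}-1)v_je_j+\sum_j\Xi_{ij}e_j.$$

The coefficients of $v$ and $e$ in the spanner are at most $16\sqrt\nu$. By Lemma 3, each of the last two sums is at most $C\nu d^2\varepsilon n\le\rho$. In the same way, $\sum_jA_{ij}e_j^2\le\|e\|^2+\rho$.

By Cauchy–Schwarz and $\sum_jA_{ij}\le2n$, the columns outside $\mathcal B$ contribute at most
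$$\sqrt{2\rho(\|e\|^2+\rho)}\le\rho+(\|e\|^2+\rho)/2$$
to the first sum. The columns in $\mathcal B$ contribute at most $24\nu A(i,\mathcal B)$, where $A(i,\mathcal B)=\sum_{j\in\mathcal B}A_{ij}$. Therefore
$$\|e\|^2\le7\rho+48\nu A(i,\mathcal B).$$

If $A(i,\mathcal B)\le2\zeta^2n$, it follows that
$$\|Z_i'-\Delta_i\|\le(\sqrt{103}+\sqrt{10})\sqrt\rho\le14\sqrt\nu\,\zeta\sqrt n=\zeta_{l+1}\sqrt n.$$
In every other row, the vector $(A-J)\mathbf 1_{\mathcal B}$ exceeds $\zeta^2n$. Its squared norm is at most $(C\varepsilon n)^2|\mathcal B|$. So the number of such rows is at most $(C\varepsilon/\zeta^2)^2|\mathcal B|\le n^{-2/L}|\mathcal B|$. The assumptions are invariant under transposition, which gives the last claim. ∎

**Lemma 5.** *Let $Y_1=M+E_1$ and $Y_2=M+E_2$, where the rows of $E_1$ and the columns of $E_2$ have norm at most $\zeta\sqrt n$. Let $\bar Y$ retain those of the $r$ leading singular components of $Y_1$ whose singular values exceed $\tau=\zeta n$. Then $X'=Y_1\bar Y^+Y_2$ has rank at most $r$, and $\|X'-M\|_\infty\le10\nu\zeta$.*

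*Proof.* Since $\|E_1\|\le\tau$, every discarded singular value is at most $\tau$. Hence $\|\bar Y-M\|\le2\tau$ and $\|\bar Y^+\|\le1/\tau$. The matrices $Y_1\bar Y^+$ and $\bar Y^+Y_1$ are orthogonal projectors, so $\|M\bar Y^+\|\le2$ and $\|\bar Y^+M\|\le2$. Moreover,
$$M\bar Y^+M-M=(\bar Y-M)-E_1\bar Y^+Y_1-Y_1\bar Y^+E_1+E_1\bar Y^+E_1$$
has norm at most $5\tau$. Its row and column spaces lie in those of $M$, so its entries are at most $5\nu\zeta$.

The remaining terms of $X'-M$ are $E_1\bar Y^+M$, $M\bar Y^+E_2$ and $E_1\bar Y^+E_2$. Their entries are at most $2\sqrt\nu\zeta$, $2\sqrt\nu\zeta$ and $\zeta$, respectively. ∎

### Proof of Theorem 1

Consider a stage satisfying (4), and apply Lemma 3 with $F$ the all-ones vector. A barycentric spanner expresses $\Delta$ as $\sum_{u\le2r}x_uz_u^T$ with $\|x_u\|_\infty\le1$ and $\|z_u\|_\infty\le2$. Hence $\|(A-J)\odot\Delta\|\le4r\|A-J\|$, and $\|G-\Delta\|\le Cr\varepsilon n$.

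Let $Z_0$ be the best rank-$2r$ approximation of $G$, with each column then projected on the ball of radius $2\sqrt n$. This projection increases neither the rank nor the Frobenius distance to $\Delta$. Thus $\|Z_0-\Delta\|_F^2\le Cr^3\varepsilon^2n^2$. At most $Cr^3\varepsilon^2n/\zeta_0^2\le\zeta_0^2n$ columns have error above $\zeta_0\sqrt n$.

Apply Lemma 4 for $l=0,\dots,L$, alternating between rows and columns. After $L$ applications, the number of exceptions is at most $n\cdot n^{-2}<1$. So one of $Z_L,Z_{L+1}$ is accurate in every row and the other in every column, within $\zeta_{L+1}\sqrt n$. Add $X$ to both, and apply Lemma 5 with $\zeta=\zeta_{L+1}=1/(20\nu)$. In the original units this gives $\|X'-M\|_\infty\le\eta/2$. The update is accepted in line 7, and the error bound in (4) holds for the next stage.

Initially $X=0$ and $\eta=R$. If all stages have $\eta/\kappa\ge\delta$, the final error is at most $2^{-T}R$. Otherwise, consider the first stage with $\eta<\kappa\delta$. The error at its start is at most $\eta$. By line 7, this stage and all later ones move $X$ by at most $3\eta$ in total, whatever they compute. The final error is then at most $4\kappa\delta\le\delta$.

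Each stage uses $L+2$ balanced gradients, which justifies $B=TK^{O(1)}$. All loops have polynomial length. The failure probability is at most $n^{-15}+Cn^4\cdot n^{-18}\le n^{-10}$. ∎

### Proof of Theorem 2

We use a two-level construction of the kind found in the scalar lower bounds (Liang and Yuan 2020). Take $\sigma=1$ and $\sigma_1=\alpha^{-2/3}$. Let $\phi_1$ and $\phi_2$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,\sigma_1^2)$. For $\alpha\le1/2$, the Fisher information of the noise satisfies
$$\mathcal I\le\frac{2\alpha^2}{1-\alpha}\int\frac{\phi_1'^2}{\phi_2}+2\int\frac{\phi_2'^2}{\phi_2}\le4\alpha^2\sigma_1+\frac2{\sigma_1^2}=6\alpha^{4/3}.$$
For $\alpha>1/2$, convexity gives $\mathcal I\le1\le6\alpha^{4/3}$.

Let each row of $M$ be constant, equal to $t$ or $-t$ independently and uniformly, where $t^2=1/(24np\alpha^{4/3})$. The two laws of a row have squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2\le np\,t^2\mathcal I\le1/4$. Their total variation distance is thus at most $1/2$.

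Any estimate of an entry therefore has the wrong sign with probability at least $1/4$. With probability at least $1/7$, at least one eighth of the signs are wrong. The RMSE is then at least $t/\sqrt8\ge\alpha^{-2/3}/(14\sqrt{np})$. Some fixed $M$ attains this probability. ∎

### Proof of Theorem 3

View a set $S$ of positions as a bipartite graph on the rows and columns. We may assume that $r\ge8$.

*A density bound.* We claim that if $|S|=l\le r/8$, then $(m_e)_{e\in S}$ has a density bounded by $(Cr)^l$. The characteristic function of $(rm_e/2)_{e\in S}$ is $\Phi^{r/2}$, where
$$\Phi(\omega)=\mathbb E\exp\Big(\mathrm i\sum_{(i,j)\in S}\omega_{ij}\cos(\theta_i-\varphi_j)\Big).$$
Choose $(i,j)$ with $|\omega_{ij}|=\|\omega\|_\infty$. Averaging over $\theta_i$ produces the Bessel factor $J_0(|z|)$. Here $z=\omega_{ij}e^{-\mathrm i\varphi_j}+z_0$, and $z_0$ does not depend on $\varphi_j$.

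We have $|J_0(|z|)|\le|z|^{-1/2}$ and $|z|\ge|\omega_{ij}|\,|\sin(\varphi_j+\arg z_0)|$. Averaging over $\varphi_j$ gives $|\Phi(\omega)|\le\min\{1,2\|\omega\|_\infty^{-1/2}\}$. Since $r/4\ge2l$, it follows that $\int|\Phi|^{r/2}\le2\cdot8^l$. Fourier inversion proves the claim. In particular, the $\mathbb P$-law of any $r/8$ entries is absolutely continuous with respect to their $\mathbb Q$-law.

*One graph.* Take the orthogonal decomposition $g-\mathbb E_{\mathbb Q}g=\sum_{1\le|S|\le r/8}g_S$. Each $g_S$ depends only on the entries in $S$ and has mean zero in each of them. Norms below are $L^2$ norms under $\mathbb Q$.

If $S$ has a vertex of degree one, then under $\mathbb P$ the entry at that vertex is independent of the other entries in $S$. Hence $\mathbb E_{\mathbb P}g_S=0$.

For general $S$, put $\sigma_1=\alpha^{-2/3}$. Let $P_x$ be the law of an observation when the true entry is $x$, and let $Q=\mathbb EP_m$. On $[-1,1]$, the density of $Q$ is at least $cp/\sigma_1$. Write $P_x-Q=p\alpha\,\delta_x+\rho_x$, where $\delta_x$ is a point mass and
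$$\rho_x=-p\alpha\operatorname{Law}(m)+p(1-\alpha)\big(\mathcal N(x,\sigma_1^2)-\mathbb E\,\mathcal N(m,\sigma_1^2)\big).$$

The density bound controls the first part of $\rho_x$. The second is controlled by the convexity of the $\chi^2$-divergence, which equals $e^{(x-m)^2/\sigma_1^2}-1$ for two such Gaussians. For $|x|\le1$ we obtain
$$\|d\rho_x/dQ\|^2\le Cp(\alpha^2\sigma_1r+\sigma_1^{-2})\le\Gamma^2,\qquad\Gamma^2:=Crp\,\alpha^{4/3}.$$

Since $g_S$ is centered in each entry, we may compute $\mathbb E_{\mathbb P}g_S$ with each $P_{m_e}$ replaced by $P_{m_e}-Q$. Expand the product, and consider the term that has point masses on $S'\subseteq S$. By Cauchy–Schwarz in the other entries, its absolute value is at most
$$(p\alpha)^{|S'|}\,\Gamma^{|S|-|S'|}\,\big(\mathbb E\|g_S(m_{S'},\cdot)\|^2\big)^{1/2}.$$
The density of $m_{S'}$ relative to $Q^{\otimes S'}$ is at most $(Cr\sigma_1/p)^{|S'|}$. Also $p\alpha\sqrt{Cr\sigma_1/p}\le\Gamma$. Summing over $S'$ gives
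$$|\mathbb E_{\mathbb P}g_S|\le(2\Gamma)^{|S|}\|g_S\|.$$

*All graphs.* A bipartite graph with $l$ edges and minimum degree at least two has $l\ge4$ and at most $l$ vertices. The number of such graphs is at most
$$\sum_{v\le l}\binom{2n}v\binom{v^2}l\le\sum_{v\le l}(2en/v)^v(ev)^l\le(Cn)^l.$$
By Cauchy–Schwarz,
$$|\mathbb E_{\mathbb P}g-\mathbb E_{\mathbb Q}g|^2\le\operatorname{Var}_{\mathbb Q}g\cdot\sum_{l\ge4}(Cn\Gamma^2)^l.$$
This proves the theorem. ∎

*Recovery implies detection.* Let $\eta=n^{-4}$ and $N=\alpha pn^2/2\ge6nr$. Accept if the estimate has rank at most $r$, has entries at most $2$ in absolute value, and is within $\eta$ of at least $N$ observations. Under $\mathbb P$, an estimate of rank at most $r$ and accuracy $\eta$ is accepted with high probability.

By rounding spanner factorizations, the admissible estimates have an entrywise $\eta$-net of size $(Cr/\eta)^{2nr}$. Under $\mathbb Q$, an observation has density at most $Cpr$. So a fixed matrix is within $2\eta$ of $N$ observations with probability at most $(Cr\eta/\alpha)^N$. The acceptance probability under $\mathbb Q$ is therefore at most $(Cn^5)^{2nr}(Cn^{-2})^{6nr}\to0$.

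### Proof of Proposition 1

Under $\mathcal N(0,s^2)$, the slope $\partial_d\mathbb E\phi(\xi+d)|_{d=0}$ equals $\mathbb E[\xi\phi(\xi)]/s^2$.

For monotone $\phi$, take $\sigma_1=1/\alpha$, and let $v$ be the second moment of $\phi$ under $\mathcal N(0,\sigma_1^2)$. Its second moment under $\mathcal N(0,1)$ is at most $v$. By Cauchy–Schwarz, the slope under the mixture is at most $2\alpha\sqrt v$. The second moment under the mixture is at least $v/2$. Hence $V(\phi)\ge\alpha^{-2}/8$.

Hard weights give $\phi(x)=\operatorname{sign}(x)|x|^j\mathbf 1\{|x|\le\tau\}$ with $j\in\{0,1\}$. Under $\mathcal N(0,s^2)$, the slope is at most $C\min(s,\tau)^{j+2}/s^3$, and the second moment is at least $c\min(s,\tau)^{2j+1}/s$. Put $t=\min(1,\tau)$ and $\sigma_1=(\tau/t)^{(j+2)/3}\alpha^{-1/3}$. Under the mixture, the slope is at most $C\alpha t^{j+2}$ and the second moment is at least $c\alpha^{1/3}t^{2j+1}$. Hence $V(\phi)\ge c\alpha^{-5/3}$.

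For $\psi$, apply Lemma 1 with $p=1$, $d=0$ and $a=4^{-3/4}\alpha$. ∎

## References

Arora, S., and Kale, S. 2016. A combinatorial, primal-dual approach to semidefinite programs. *Journal of the ACM* 63(2).

Awerbuch, B., and Kleinberg, R. 2008. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74(1).

Blake, A., and Zisserman, A. 1987. *Visual Reconstruction*. MIT Press.

Candès, E.; Li, X.; Ma, Y.; and Wright, J. 2011. Robust principal component analysis? *Journal of the ACM* 58(3).

Cheng, Y., and Ge, R. 2018. Non-convex matrix completion against a semi-random adversary. In *COLT*.

Compton, S., and Schramm, T. 2026. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S., and Valiant, G. 2024. Near-optimal mean estimation with unknown, heteroskedastic variances. In *STOC*.

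d'Orsi, T.; Liu, C.-H.; Nasser, R.; Novikov, G.; Steurer, D.; and Tiegel, S. 2021. Consistent estimation for PCA and sparse regression with oblivious outliers. In *NeurIPS*.

Hébert-Johnson, Ú.; Kim, M.; Reingold, O.; and Rothblum, G. 2018. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*.

Hopkins, S. 2018. *Statistical Inference and the Sum of Squares Method*. Ph.D. thesis, Cornell University.

Kelner, J.; Li, J.; Liu, A.; Sidford, A.; and Tian, K. 2023. Matrix completion in almost-verification time. In *FOCS*.

Kelner, J.; Li, J.; Liu, A.; Sidford, A.; and Tian, K. 2024. Semi-random matrix completion via flow-based adaptive reweighting. In *NeurIPS*.

Kumar, M.; Packer, B.; and Koller, D. 2010. Self-paced learning for latent variable models. In *NIPS*.

Kunisky, D. 2024. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862.

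Liang, Y., and Yuan, H. 2020. Learning entangled single-sample Gaussians in the subset-of-signals model. In *COLT*.

Meng, D.; Zhao, Q.; and Jiang, L. 2017. A theoretical understanding of self-paced learning. *Information Sciences* 414.

Sipser, M., and Spielman, D. 1996. Expander codes. *IEEE Transactions on Information Theory* 42(6).

Tropp, J. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12(4).

Zhang, A.; Cai, T.; and Wu, Y. 2022. Heteroskedastic PCA: Algorithm, optimality, and applications. *Annals of Statistics* 50(1).

Zhao, Q.; Meng, D.; Jiang, L.; Xie, Q.; Xu, Z.; and Hauptmann, A. 2015. Self-paced learning for matrix factorization. In *AAAI*.
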